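# A Near-Square Law for pass@k: Comparing Skills with Every Sampler That Never Hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

If $k$ skills average to a base language model, then one sample from each skill achieves at least the `pass@k` of $k$ independent samples, whatever the verifier. We call a joint sampler *safe* if it has this guarantee for all verifiers, including randomized ones. We ask whether safe samplers can achieve gains that skills cannot. On problems where the base success probability is $O(1/k)$, we prove that they can do little better than quadratically. For every safe sampler and every $\gamma>0$, there is one randomly seeded skill model that gains at least $cG^{2+\gamma}-1/k$ on each such problem where the sampler gains $G$. The constant $c$ does not depend on $k$ or on the base model. The exponent cannot be lowered below two, as we show with a sampler whose safety follows from the continuous Upper Bound Theorem of convex geometry. We also identify a statistic of a prior over such problems that determines the best safe gain up to these powers and the additive $1/k$. For flat priors, it is a $\chi^2$ mutual information between two correct solutions.

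## 1 Introduction

On verifiable tasks, a language model may make $k$ attempts and needs only one to succeed. Independent attempts are often redundant, so it is natural to coordinate them. UpSkill [1] does this by conditioning on a latent skill $z\in\{1,\dots,k\}$ and rewarding the mutual information $\mathcal I(\tau;z)$ between skill and trajectory. Its analysis concerns skills whose uniform mixture is the base model. Such skills preserve `pass@1` and never lower `pass@k`. This guarantee needs no correctness labels.

Skills are nevertheless a restricted form of coordination. The attempts are independent given their skills, and a skill carries at most $\log k$ nats. A general sampler can correlate all $k$ attempts, and its advantage need not be visible in any pair of them. This raises two questions: *(i)* when can `pass@k` be improved without risking a loss, and *(ii)* are skills the right way to do it?

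We answer both for unsaturated problems, meaning that the expected number of correct attempts is at most a constant $\Lambda$. Our contributions are:

- **A criterion for safe improvement.** For a prior over verifiers we define an explicit overlap $\delta$. Skills gain at least $c\delta-1/k$, and no safe sampler gains more than $C\delta^{1/2-\gamma}$ (Theorem 1).
- **A simulation of safe samplers by skills.** One seeded skill model converts each gain $G$ of a given safe sampler into a gain of at least $cG^{2+\gamma}-1/k$, for all unsaturated verifiers at once. Its mutual information is nearly maximal when all trajectory probabilities are much smaller than $k^{-2}$ (Theorem 2).
- **A matching separation.** On an explicit family of randomized verifiers, a safe sampler gains $\Omega(\varepsilon)$ on average, while every skill model gains $O(\varepsilon^2\log(1/\varepsilon))$ (Theorem 3).

Here $\gamma>0$ is arbitrarily small, and the constants depend only on $\Lambda$ and $\gamma$.

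## 2 Background and Related Work

### 2.1 Skills and multi-attempt evaluation

Mutual information skill learning originates in unsupervised reinforcement learning [2, 3]. Shah et al. [1] apply it to `pass@k` and bound the gain of a given skill model in terms of $\mathcal I(\tau;z)$. Their lower bound assumes that changes in distribution cause proportional changes in accuracy. They suggest Tsallis entropy as a direction for further theory. Mahajan et al. [4] train one policy per attempt using correctness rewards. Our question is how the best skills compare with arbitrary dependent samplers.

### 2.2 Correlated sampling

Arithmetic sampling [5] and QuasiMoTTo [6] correlate attempts while keeping their marginals exact. The latter compares its gains with the union bound on `pass@k`, which holds for every marginal-preserving sampler. Theorem 1 gives a ceiling for safe samplers that can be much lower (Section 5.2).

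For distributions on $k$-element sets, our safety condition is the generating-polynomial form of $1$-entropic independence [7]. It is also related to the void-probability comparison of point processes in [8].

### 2.3 Techniques used in the proofs

Our upper bound compares a point process with a Poisson process through a compensator, an idea used by Brown [9]. The difficulty is that some points may be predictable from the others. We hide them in noise using the spread lemma [10, 11]; the first part of Lemma 2 adapts its Bayesian proof by Mossel, Niles-Weed, Sun and Zadik [12]. Our lower bound is a random partition in the style of Kleinberg and Tardos [13]. The separation uses Wendel's sign argument [14], the Wagner–Welzl inequality [15], and the arcsine formula familiar from hyperplane rounding [16].

## 3 Safe Samplers and Skill Models

### 3.1 Objective

Fix a prompt. Let $\pi_B$ be the base distribution, with finite support $\Omega$. A *verifier* is a function $f:\Omega\to[0,1]$. It accepts an attempt $\tau$ with probability $f(\tau)$, independently across attempts. A *sampler* is a law $\mu$ for $(\tau_1,\dots,\tau_k)\in\Omega^k$. Its `pass@k` gain over independent sampling is

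$$
G_\mu(f)=(1-\pi_B(f))^k-\mathbb E_\mu\prod_{i=1}^k(1-f(\tau_i)).
$$

**Definition.** A sampler is *safe* if $G_\mu(f)\ge0$ for every verifier $f$.

By homogeneity, safety is equivalent to

$$
\mathbb E_\mu\prod_i g(\tau_i)\le\pi_B(g)^k\qquad\text{for all }g\ge0. \tag{1}
$$

Equality holds at $g=1$. Differentiating there shows that a uniformly chosen attempt has law $\pi_B$. Safe samplers therefore preserve `pass@1`.

### 3.2 Skill models

A *skill model* is a tuple $M=(\pi_1,\dots,\pi_k)$ of distributions with $\frac1k\sum_z\pi_z=\pi_B$. This is the $k$-uniform mixture model of [1]. It draws one independent attempt from each skill. With $a_z=\pi_z(f)$, its failure probability is $\prod_z(1-a_z)$, so it is safe by the AM–GM inequality.

A *seeded skill model* first draws $M$ at random, independently of the verifier, and then samples from $M$.

### 3.3 The overlap of a prior

Let $P$ be a probability distribution over verifiers. Write $\mathrm{Safe}(P)$ and $\mathrm{Skill}(P)$ for the maximum of $\mathbb E_{f\sim P}G(f)$ over safe samplers and over skill models, respectively. For trajectories $x,y$, put

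$$
\rho(x)=\mathbb E_Pf(x),\qquad A(x,y)=\mathbb E_P[f(x)f(y)].
$$

The *overlap* of $P$ is

$$
\delta(P)=k^2\sum_{x,y}\pi_B(x)\pi_B(y)\frac{A(x,y)^2}{\max\{\rho(x),\rho(y)\}},
$$

where $0/0=0$.

## 4 Theoretical Connection Between Safe pass@k Improvement and Skills

The results use two assumptions:

1. **Safety.** The sampler satisfies (1).
2. **Unsaturated problems.** Gains are compared on $\mathcal F_\Lambda=\{f:k\pi_B(f)\le\Lambda\}$, for a fixed $\Lambda\ge1$.

Outside $\mathcal F_\Lambda$, independent sampling fails with probability at most $e^{-\Lambda}$, so no sampler gains more than that.

**Theorem 1 (Size of the best safe gain).** For $\Lambda\ge1$ and $0<\gamma<1/2$ there are $c,C>0$, depending only on $\Lambda$ and $\gamma$, such that for every $k$, every $\pi_B$ and every prior $P$ on $\mathcal F_\Lambda$,

$$
c\,\delta(P)-\frac1k\ \le\ \mathrm{Skill}(P)\ \le\ \mathrm{Safe}(P)\ \le\ C\,\delta(P)^{1/2-\gamma}.
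$$

**Theorem 2 (Simulation by skills).** For $\Lambda\ge1$ and $\gamma>0$ there is $c=c(\Lambda,\gamma)>0$ with the following property. For every $k$, every $\pi_B$ and every safe sampler $\mu$, there is a seeded skill model such that

$$
\mathbb E_MG_M(f)\ \ge\ c\,G_\mu(f)^{2+\gamma}-\frac1k\qquad\text{for all }f\in\mathcal F_\Lambda.
$$

For every value of the seed, $\mathcal I(\tau;z)\ge\log k-\binom k2\max_x\pi_B(x)$.

**Theorem 3 (The exponents are optimal).** There is an absolute constant $C$ such that, for arbitrarily small $\varepsilon>0$, there are $k\ge\varepsilon^{-3}$, a base model, and a prior $P$ on randomized verifiers in $\mathcal F_1$ with

$$
\mathrm{Safe}(P)\ge\frac{\varepsilon}{20},\qquad \mathrm{Skill}(P)\le C\delta(P),\qquad \delta(P)\le C\varepsilon^2\log\frac1\varepsilon.
$$

Thus Theorem 2 fails for every exponent below $2$. In Theorem 1, the exponent on the left cannot be decreased below $1$, and the one on the right cannot be increased above $1/2$.

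The main work is the upper bound in Theorem 1. We remove the attempts one at a time and replace them by their conditional intensity given what remains. Convexity accounts for most of the resulting change in failure probability. The rest is bounded using only $A(x,y)$, even when the sampler has interactions of high order. Safety is used to keep the intensity bounded, after adding noise, and to limit how much a few remaining points reveal about the others. Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3.

## 5 Examples

### 5.1 Flat priors and order-two information

Call $P$ *flat* if $\rho\equiv1/k$ and $k\pi_B(f)=1$ almost surely. All trajectories are then equally likely to be correct, so reweighting cannot improve expected `pass@1`.

Draw $f\sim P$, and then draw $\tau,\tau'$ independently from $\pi_B$ conditioned on acceptance. Their joint law is $k^2\pi_B(x)\pi_B(y)A(x,y)$, with both marginals equal to $\pi_B$. Hence

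$$
\delta(P)=\frac{1+\mathcal I_{\chi^2}(\tau;\tau')}{k},
$$

where $\mathcal I_{\chi^2}$ is the $\chi^2$ divergence, or order-two Tsallis divergence, of the joint law from the product law.

By Theorem 1, along any sequence of flat priors with $k\to\infty$, the best safe gain stays bounded away from zero exactly when $\mathcal I_{\chi^2}(\tau;\tau')=\Omega(k)$. The same criterion holds for the best skill gain.

### 5.2 Exact marginals cannot replace safety

Let $\pi_B$ be uniform on $[k]\times[k]$. Choose a uniformly random function $\psi:[k]\to[k]$, and accept $(i,u)$ exactly when $i=\psi(u)$. This prior is flat. Its kernel $A$ equals $1/k$ on the diagonal and is at most $1/k^2$ elsewhere, so $\delta\le2/k$. Every safe sampler therefore gains $O(k^{-1/2+\gamma})$.

In lexicographic order, the shifted lattice of [5, 6] outputs $(1,u),\dots,(k,u)$ for a uniform $u$. It preserves `pass@1` and always succeeds, so its gain tends to $1/e$. Thus the upper bound of Theorem 1 and the simulation of Theorem 2 both fail for general marginal-preserving samplers.

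### 5.3 A safe sampler that beats skills

Suppose trajectories carry feature vectors in $\mathbb R^{k-1}$ with a symmetric, absolutely continuous law. Draw $k$ independent attempts, conditioned on the convex hull of their features containing the origin. The Wagner–Welzl inequality implies that this sampler is safe.

In Appendix B, a limit of such samplers reduces the average variance of about $k/\log k$ feature counts by a constant fraction. Skills cannot do this, because they share a budget of $\log k$ nats among all the independent parts of a trajectory.

## 6 Conclusion

On unsaturated problems, skills reproduce every safe `pass@k` gain up to a power arbitrarily close to two and an additive $1/k$. No smaller power than two suffices. Under a flat prior, the availability of such a gain is governed by how much one correct solution reveals about another.

**Limitations.** The constants are very large, so the results concern scaling in $k$ and give no useful numerical bound at $k=5$. We do not know whether $\gamma$ or the additive $1/k$ can be removed. Safety is required for randomized verifiers as well as deterministic ones. Finally, Theorem 2 is an existence result. It does not say that every maximizer of mutual information is useful, or that training finds the skills it provides.

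## Appendix A. Derivation of the Theoretical Bounds

### A.1 Problem setup

Put $m=k\pi_B$ and write $m(g)=\sum_xm(x)g(x)$. A *configuration* is a vector $X\in\mathbb N^\Omega$, and $\mathbf 1_x$ is the configuration with one point at $x$. We write

$$
|X|=\sum_xX(x),\quad X(g)=\sum_xX(x)g(x),\quad g^X=\prod_xg(x)^{X(x)}.
$$

Factorials and binomial coefficients of configurations are products over coordinates. The law $\mathrm{Poi}(w)$ has independent Poisson coordinates with means $w(x)$.

Call a random configuration $X$ *$m$-sub-Poisson* if $\mathbb Eg^X\le e^{m(g-1)}$ for all $g\ge0$. By (1), the counts of a safe sampler are $m$-sub-Poisson, and their mean is $m$.

For fixed $T$, use $(g+s)^X\ge\binom XTs^Tg^{X-T}$ with $s=T/m$. For any $m$-sub-Poisson $X$ this gives

$$
\mathbb E\left[\binom XTg^{X-T}\right]\le\frac{(em)^T}{T!}\,e^{m(g-1)}. \tag{2}
$$

In particular, every random $S\le X$ satisfies

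$$
\mathbb E\binom ST\le\frac{(em)^T}{T!}\qquad\text{for all }T. \tag{3}
$$

If $\rho\equiv0$, Theorem 1 is trivial. We assume otherwise, so $\delta=\delta(P)>0$.

### A.2 Derivation of the lower bound

Let $\rho_0$ be the least positive value of $\rho$. Take a Poisson process of pairs $(g_i,s_i)$ with intensity $P(dg)\,s^{-2}ds$ on $s\ge\rho_0$. It has finitely many points. Set

$$
c_i(x)=g_i(x)\mathbf 1\{\rho(x)\le s_i\},\qquad h_i=\frac1{2\Lambda}\,c_i\prod_{l\ne i}(1-c_l).
$$

Against this intensity, $c(x)$ has integral at most $1$, and $c(x)c(y)$ has integral $A(x,y)/\max\{\rho(x),\rho(y)\}$. The first fact gives $\mathbb E\prod_l(1-c_l(x))(1-c_l(y))\ge e^{-2}$. The Mecke formula for Poisson processes then yields

$$
\mathbb E\sum_ih_i(x)h_i(y)\ge\frac{A(x,y)}{4e^2\Lambda^2\max\{\rho(x),\rho(y)\}}.
$$

Multiply by $m(x)m(y)A(x,y)$ and sum. Some realization must satisfy

$$
\mathbb E_P\sum_im(fh_i)^2\ge\frac{\delta}{4e^2\Lambda^2}. \tag{4}
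$$

We have $m(h_i)\le1/2$ and $\sum_ih_i\le1/2$, so the $h_i$ have total mass at most $k/2$. Place each in turn in the lightest of $k$ bins. No bin then exceeds mass $1$. Divide the remainder $1-\sum_ih_i$ among the bins in proportion to their unused capacity.

This produces functions $p_z\ge0$ with $\sum_zp_z=1$ and $m(p_z)=1$. Thus $\pi_z=mp_z$ is a skill model $M$. By nonnegativity,

$$
s_2(f):=\sum_za_z^2\ge\sum_im(fh_i)^2.
$$

Write $\lambda=m(f)$. We have $s_2(f)\le\lambda\le\Lambda$, $\prod_z(1-a_z)\le e^{-\lambda-s_2(f)/2}$, and $(1-\lambda/k)^k\ge e^{-\lambda}-1/k$. Therefore

$$
G_M(f)\ge\tfrac12e^{-2\Lambda}s_2(f)-1/k.
$$

Together with (4), this proves the lower bound in Theorem 1. ∎

### A.3 Two consequences of safety

The first lemma says that a small subconfiguration, however it is selected, reveals little about the mean of the rest.

**Lemma 1 (Information in a subconfiguration).** Let $\Sigma$ be $m_*$-sub-Poisson. Let $T\le\Sigma$ be random with finitely many values, and put $v=\mathbb E[\Sigma-T\mid T]$. For every $w:\Omega\to(0,1]$,

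$$
\mathbb E\sum_x\left[v\log\frac v{m_*}-v+m_*\right](x)\le e\,m_*(w)+\mathbb E\,T\!\left(\log\frac1w\right).
$$

*Proof.* Put $g_T=v/m_*$. Sum over the values $t$ of $T$, bound $\mathbf 1\{T=t\}$ by $\binom\Sigma t$, and apply (2):

$$
\mathbb E\left[w^Tg_T^{\Sigma-T}e^{-m_*(g_T-1)}\right]\le\sum_t\frac{(ewm_*)^t}{t!}\le e^{e\,m_*(w)}.
$$

Take logarithms and apply Jensen's inequality. ∎

The second lemma says that most points can be hidden in independent noise. Fix an integer $R\ge1$, and put $L_0=e^{193}$ and $L=L_0R$.

**Lemma 2 (Hiding).** Let $S$ have bounded size, satisfy (3), and be supported on a disjoint union $U\cup V$. Let $W=W_1+\dots+W_R$, where the $W_r\sim\mathrm{Poi}(L_0m\mathbf 1_U)$ are independent of each other and of $S$. There are sets $H(S)\subseteq U$ determined by $S$, and events $E_x$ for $x\in U$ determined by $S,W_1,\dots,W_R$, such that:

(a) $\mathbb E\sum_{x\in U\setminus H(S)}S(x)\le(2\mathbb E|S|+m(V))/48$.

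(b) $\Pr(E_x^c\mid S)\le2^{-R}$ whenever $x\in H(S)$.

(c) For every $F\ge0$, $\ \mathbb E[S(x)\mathbf 1_{E_x}F(S+W-\mathbf 1_x)]\le Lm(x)\,\mathbb EF(S+W)$.

*Proof.* Let $Y=S+W_1$ and $p(x\mid Y)=\mathbb E[S(x)\mid Y]/Y(x)$. Given $(S,W_1)$, draw $T$ from the conditional law of $S$ given $Y$. At each $x$, choose $T(x)$ of the $Y(x)$ points uniformly. Let $O(x)$ count the chosen points that came from $S$. Then $\mathbb EO(x)=\mathbb E[S(x)p(x\mid Y)]$.

Let $w=L_0m$ on $U$ and $w=m$ on $V$. Let $\mathcal L$ be the density of the law of $Y$ with respect to $\mathrm{Poi}(w)$. Checking each coordinate gives

$$
\frac{\Pr(W_1=y-t)}{\mathrm{Poi}(w)(y)}\le e^{m(V)}\,t!\binom ytw^{-t}.
$$

Write $p_t=\Pr(S=t)$. Bayes' rule and the hypergeometric formula give

$$
\mathcal L(Y)\Pr(T=t,O=o\mid S,W_1)\le e^{m(V)}p_t\,t!\,w^{-t}\binom So\binom{W_1}{t-o}.
$$

Average over $W_1$, using $\mathbb E\binom{W_1}{t-o}\le w^{t-o}/(t-o)!$. Then sum over $t$ using (3). The result is

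$$
\mathbb E[\mathcal L(Y)\mathbf 1\{O=o\}\mid S]\le e^{m(V)}\binom So\left(\frac{em}w\right)^o.
$$

Consequently $\mathbb E[\mathcal L(Y)(w/em)^O2^{-|S|}]\le e^{m(V)}$. Apply Jensen's inequality, and use $\mathbb E\log\mathcal L(Y)\ge0$ and $O\le S$:

$$
192\sum_{x\in U}\mathbb EO(x)\le2\mathbb E|S|+m(V). \tag{5}
$$

Define

$$
H(s)=\{x\in U:\Pr[p(x\mid s+W_1)>1/2]\le1/2\}.
$$

For $x\in U\setminus H(s)$ we have $\mathbb Ep(x\mid s+W_1)\ge1/4$. So (5) implies (a).

Let $E_x$ be the event that $p(x\mid S+W_r)\le1/2$ for some $r$. Independence gives (b).

Where $p(x\mid S+W_r)\le1/2$, we have $\mathbb E[S(x)\mid S+W_r]\le\mathbb E[W_r(x)\mid S+W_r]$. The other noise terms are independent of $(S,W_r)$. Hence index $r$ contributes at most

$$
\mathbb E[W_r(x)F(S+W-\mathbf 1_x)]=L_0m(x)\,\mathbb EF(S+W)
$$

to the left side of (c). Sum over $r$. ∎

### A.4 Derivation of the upper bound

We first prove a bound that is effective when the expected number of successes is small.

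**Lemma 3.** Let $X$ be the counts of a safe sampler. Suppose $m(f)\le\lambda\le1$ for $P$-almost every $f$. For every integer $R\ge1$,

$$
\mathbb E_P\left[e^{-m(f)}-\mathbb E(1-f)^X\right]\le CR^3e^{L_0R\lambda}\left(2^{-R}+\sqrt{\delta}\right),
$$

where $C$ is an absolute constant.

*Proof.* Restrict $X$ and $m$ to $\{\rho>0\}$. This changes neither side. It keeps $X$ sub-Poisson with mean $m$ and $|X|\le k$. Note that $m(\rho)\le1$.

Give $x$ the *level* $\ell(x)=\lceil\log_2\rho(x)\rceil\le0$, so that $\rho\le2^\ell<2\rho$. Put

$$
B=12LR,\qquad\eta=\frac1{2k},\qquad U_j=\{j-R<\ell\le j\},\qquad V_j=\{\ell>j\}.
$$

**Step 1: A deletion process.** Start with the *signal* $S=X$. For $j=\min\ell,\dots,R-1$, run a round with four phases.

1. Add fresh noise $W\sim\mathrm{Poi}(Lm\mathbf 1_{U_j})$.
2. Repeat the following $6k$ times. Apply Lemma 2 to the current law of $S$, with $U=U_j$ and $V=V_j$. Independently of the noise given $S$, choose $\xi=x$ with probability $\eta S(x)\mathbf 1\{x\in H(S)\}$, and delete one signal point at $\xi$. With the remaining probability, which is at least $1/2$, do nothing.
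3. Remove the noise.
4. Discard all signal points of level $j-R+1$.

The *state* $Y$ is $S+W$ while noise is present, and $S$ otherwise. The signal stays independent of the noise. In round $j$ it is supported on $U_j\cup V_j$, and after the last round it is empty.

Let $S_j$ be the signal at the start of round $j$, and let $n_j=\mathbb E|S_j|$. Write $s$ for the expected number of signal points in $U_j$, and $v=m(V_j)$. By Lemma 2(a), one step of phase 2 changes $s$ to $s'\le s-\eta(s-(s+v)/16)$. Equivalently,

$$
s'-v/15\le(1-15\eta/16)(s-v/15).
$$

Since $e^{-45/16}<1/15$, phase 2 ends with $s\le n_j/15$. Thus $n_{j+1}\le n_j/15+m(\ell\ge j+1)$. Also $\sum_j2^jm(\ell\ge j)\le4m(\rho)\le4$. It follows that

$$
\sum_j2^jn_j\le5. \tag{6}
$$

The expected total $\rho$-weight discarded in phase 4 is at most

$$
\sum_j2^{j-R+1}n_j/15\le2^{-R}. \tag{7}
$$

**Step 2: The intensity of deleted points.** At each time we define $\nu:\Omega\to[0,\infty)$ as a function of the current state. Initially $\nu=0$. For a transition $Y\to Y'$ that removes signal points $D$, put

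$$
\nu'=\mathbb E[\nu\mid Y']+u,\qquad u=\mathbb E[D\mid Y']/m. \tag{8}
$$

Here $D=0$ in phases 1 and 3. The final state is deterministic and all of $X$ has been removed, so finally $\nu\equiv1$. Put $b=\min(\nu,B)$.

We claim that truncation is rare. Summing over all steps of phase 2 in all rounds,

$$
\sum\Pr(\xi=x,\ \nu'(x)>B)\le2^{1-R}m(x). \tag{9}
$$

Call a deletion at $x$ *good* if the corresponding event $E_x$ holds, and *bad* otherwise. By Lemma 2(b), the expected total number of bad deletions at $x$ is at most $2^{-R}m(x)$. Lemma 2(c) and the inequality $\Pr(Y=y)\le2\Pr(Y'=y)$ give

$$
\Pr(\text{good deletion at }x\mid Y')\le2\eta Lm(x). \tag{10}
$$

There are at most $6kR$ steps with $x\in U_j$, and all precede the discarding of its level. During them, split $\nu(x)$ into good and bad parts using the linear recursion (8). The good part is at most $6kR\cdot2\eta L=B/2$. The bad part has mean at most $2^{-R}$. Markov's inequality gives $\Pr(\nu'(x)>B)\le2^{-R}/(B/2)$. By (10), good deletions therefore contribute at most $2^{-R}m(x)$ to (9). This proves the claim.

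**Step 3: Fluctuations at the start of a round.** Let $\phi$ be the convex $C^1$ function equal to $(r-1)^2$ on $[0,B]$ and linear beyond $B$. During round $j$, put

$$
\Phi=\sum_{y:\,\ell(y)\le j}m(y)\,\mathbb E\phi(\nu(y)).
$$

Let $\Phi_j$ be its value at the start of that round. We claim that

$$
\sum_j2^j\Phi_j=O(B^2). \tag{11}
$$

Consider the time-inhomogeneous Markov chain whose consecutive pairs of states have the same laws as those of our process. In this chain, (8) says that $m\nu$ is the conditional mean, given the current state, of everything removed so far in phases 2 and 4.

The additions in phase 1 are Poisson and independent of the past. Let $\Sigma$ be the initial state plus all additions before round $j$. Then $\Sigma$ is $m_*$-sub-Poisson, where

$$
m_*=am,\qquad a=1+L\sum_{\text{rounds }i<j}\mathbf 1_{U_i}\le1+LR.
$$

The configuration removed in phase 3 of round $i$ has conditional mean $Lm\mathbf 1_{U_i}$ given the state just after its removal. By the Markov property, it has the same conditional mean given any later state. If $T$ is the state at the start of round $j$, then $T$ has the law of $S_j$, $T\le\Sigma$, and

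$$
\mathbb E[\Sigma-T\mid T]=(a-1+\nu)m.
$$

The summand in Lemma 1 is therefore $m\,\kappa(\nu)$, where

$$
\kappa(r)=(a-1+r)\log\frac{a-1+r}{a}-(r-1).
$$

The function $\kappa$ is convex, with $\kappa(1)=\kappa'(1)=0$ and $\kappa''\ge1/(2B)$ on $(0,B]$. Thus $\phi\le4B\kappa$.

Apply Lemma 1 with $w_j=\min(1,4^{\ell-j})$. On the support of $T$ we have $\log(1/w_j)\le2R$, so

$$
\Phi_j\le4B\big(e(1+LR)m(w_j)+2Rn_j\big).
$$

Finally, $\sum_j2^jm(w_j)\le3m(2^\ell)\le6$. Together with (6), this proves (11).

**Step 4: Fluctuations within a round.** Return to the original process. Phase 1 does not increase $\Phi$, by Jensen's inequality.

For a step of phase 2, put $\bar\nu=\mathbb E[\nu\mid Y']$ and $\bar b=\min(\bar\nu,B)$. At each coordinate, the definition of $\phi$ gives

$$
(b-\bar b)^2\le\phi(\nu)-\phi(\bar\nu)-\phi'(\bar\nu)(\nu-\bar\nu).
$$

Also $\phi(\nu')\le\phi(\bar\nu)+2Bu$ and $(b'-\bar b)^2\le Bu$. Hence

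$$
\mathbb E(b-b')^2\le2\big(\mathbb E\phi(\nu)-\mathbb E\phi(\nu')\big)+6B\,\mathbb Eu.
$$

Define

$$
Q_j=\sum_{\text{steps of phase 2}}\mathbb E\,m\big((b-b')^2\big)+\sum_ym(y)\,\mathbb E\operatorname{Var}(b(y)\mid S),
$$

where the last term is evaluated just before phase 3 of round $j$. Since $b=0$ on $V_j$ and $(b-1)^2\le\phi(\nu)$, that term is at most the value of $\Phi$ at that time. Telescoping gives $Q_j\le2\Phi_j+6Bn_j$. Thus

$$
\sum_j2^jQ_j=O(B^2). \tag{12}
$$

**Step 5: Changes in the failure probability.** For a verifier $f$, put

$$
Z=c_f\,(1-f)^Ye^{-m(bf)},
$$

where $c_f=\exp(Lm(f\mathbf 1_{U_j}))$ while noise is present and $c_f=1$ otherwise. Then $0\le Z\le e^{L\lambda}$. Initially $Z=(1-f)^X$, and finally $Z=e^{-m(f)}$. It suffices to bound the sum of the increments $\mathbb EZ'-\mathbb EZ$, averaged over $P$.

From (8), every transition satisfies

$$
\mathbb E[b'-b\mid Y']\ge u\,\mathbf 1\{\nu'\le B\}\ge0. \tag{13}
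$$

*Phase 1.* The factor $c_f(1-f)^W$ has mean one and is independent of the old state. Insert it into $\mathbb EZ$, and apply Jensen's inequality given $Y'$. By (13), the increment is nonpositive.

*Phases 2 and 4.* Put $\Delta=m((b'-b)f)$. Then $Z=Z'(1-f)^De^\Delta$. Since $e^\Delta\ge1+\Delta$ and $0\le1-(1-f)^D\le D(f)$,

$$
Z'-Z\le Z'\big(D(f)-\Delta+D(f)|\Delta|\big).
$$

As $Z'$ is determined by $Y'$, (13) implies

$$
\mathbb EZ'-\mathbb EZ\le e^{L\lambda}\,\mathbb E\Big[D\big(f\mathbf 1\{\nu'>B\}\big)+D(f)\,m(|b'-b|f)\Big]. \tag{14}
$$

Average over $P$, and set aside the factor $e^{L\lambda}$. By (7), phase 4 contributes at most $(1+B)2^{-R}$ in total. By (9), the first term in phase 2 contributes at most $2^{1-R}$.

The second term in phase 2 contributes

$$
\sum_{j,\ \text{steps}}\mathbb E\sum_{y:\,\ell(y)\le j}m(y)A(\xi,y)\,|b'(y)-b(y)|,
$$

with value zero when nothing is deleted. In every term, $2^j\ge\max\{\rho(\xi),\rho(y)\}$. The expected total number of deletions at $x$ is at most $m(x)$. Cauchy–Schwarz with weights $2^{-j}$ and $2^j$ therefore bounds this sum by

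$$
\sqrt\delta\,\Big(\sum_j2^jQ_j\Big)^{1/2}=O(B\sqrt\delta).
$$

*Phase 3.* Let $F=c_f(1-f)^W$, which is a probability density for the noise. Apply Jensen's inequality under this density, given $S$. With (13), this gives

$$
\mathbb E[Z\mid S]\ge Z'\exp\big(-\operatorname{Cov}(F,m(bf)\mid S)\big).
$$

Here $Z'\le1$, so the increment is at most $\mathbb E|\operatorname{Cov}(F,m(bf)\mid S)|$.

Realize $W$ as the value at time one of a Poisson process $(W^t)_{0\le t\le1}$. Let $\beta_t(x,y)$ be the jump in the martingale $\mathbb E[b(y)\mid S,W^t]$ that an arrival at $x$ at time $t$ would cause. The corresponding jump in $\mathbb E[F\mid W^t]$ has absolute value at most $e^{L\lambda}f(x)$. The isometry for these bounded martingales gives

$$
\mathbb E\operatorname{Var}(b(y)\mid S)=\mathbb E\int_0^1\sum_{x\in U_j}Lm(x)\beta_t(x,y)^2\,dt
$$

and

$$
\mathbb E|\operatorname{Cov}(F,m(bf)\mid S)|\le e^{L\lambda}\,\mathbb E\int_0^1\sum_{x\in U_j}\sum_{y:\,\ell(y)\le j}Lm(x)m(y)f(x)f(y)|\beta_t(x,y)|\,dt.
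$$

Average over $P$, sum over $j$, and use the same weighted Cauchy–Schwarz inequality. We have

$$
\sum_j2^{-j}\sum_{\ell(x),\ell(y)\le j}m(x)m(y)A(x,y)^2\le2\delta.
$$

By (12), phase 3 therefore contributes $O(e^{L\lambda}B\sqrt{L\delta})$.

Since $L=O(R)$ and $B=O(R^2)$, adding the contributions proves the lemma. ∎

**Proof of the upper bound in Theorem 1.** Gains are at most $1$, so we may assume $\delta<1$. For $0\le\alpha\le1$, define

$$
\Psi(\alpha)=\mathbb E_P\left[e^{-\alpha m(f)}-\mathbb E(1-\alpha f)^X\right].
$$

Safety gives $\Psi\ge0$, and $\mathbb E_PG_\mu\le\Psi(1)$. Set

$$
R=\lceil\log_2\delta^{-1/2}\rceil,\qquad\theta=\frac\gamma{4L_0\Lambda},\qquad d=\left\lceil\frac{\gamma R}{4\log(2e/\theta)}\right\rceil.
$$

Scaling the verifiers by $\alpha$ multiplies the overlap by $\alpha^3$. Lemma 3 thus gives

$$
|\Psi(\alpha)|\le CR^3e^{\gamma R/4}2^{-R}\qquad(0\le\alpha\le\theta).
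$$

On $[0,1]$, the $r$th derivative of $(1-\alpha f)^X$ has absolute value at most $r!\sum_{|T|=r}\binom XTf^T$. By (3), $|\Psi^{(r)}|\le2(e\Lambda)^r$.

Interpolate $\Psi$ at $0,\theta/d,\dots,\theta$. The absolute values of the Lagrange coefficients at $\alpha=1$ sum to at most $(2d/\theta)^d/d!\le(2e/\theta)^d$. The interpolation remainder formula gives

$$
\Psi(1)\le C\left(\frac{2e}\theta\right)^dR^3e^{\gamma R/4}2^{-R}+\frac{2(e\Lambda)^{d+1}}{(d+1)!}.
$$

With constants depending on $\Lambda$ and $\gamma$, the first term is $O(R^3e^{\gamma R/2}2^{-R})$. The second is $O(2^{-R})$, because $d$ is at least a fixed positive multiple of $R$. Hence $\Psi(1)=O(2^{-(1-2\gamma)R})=O(\delta^{1/2-\gamma})$. ∎

### A.5 Derivation of the simulation theorem

Let $\mathcal M$ be the compact set of skill models in which the supports of any two skills share at most one trajectory. We first show that $\mathrm{Skill}(P)$ is attained in $\mathcal M$.

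Among the optimal models, choose one maximizing $\sum_{z,x}\pi_z(x)^2$. Suppose two skills share distinct trajectories $x,y$. For small $t$ of either sign, add $t(\mathbf 1_x-\mathbf 1_y)$ to one skill and subtract it from the other. The expected gain is convex in $t$ and maximal at $t=0$, so it is constant. The sum of squares is strictly convex in $t$, which contradicts the choice of model.

For $M\in\mathcal M$, let $d_x$ count the skills whose support contains $x$. Then $\sum_x\binom{d_x}2\le\binom k2$. Since $\log d_x\le\binom{d_x}2$,

$$
\log k-\mathcal I(\tau;z)=\mathcal H(z\mid\tau)\le\sum_x\pi_B(x)\log d_x\le\binom k2\max_x\pi_B(x).
$$

Now fix a safe $\mu$. For $i\ge1$, let $K_i=\{f\in\mathcal F_\Lambda:G_\mu(f)\ge2^{-i}\}$, a compact set. Apply Theorem 1 with a sufficiently small exponent parameter. For every prior on $K_i$, some $M\in\mathcal M$ satisfies

$$
\mathbb E_PG_M+1/k\ge c\,2^{-i(2+\gamma/2)}.
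$$

The payoff $G_M(f)$ is continuous on a product of compact sets. By the minimax theorem, some distribution on $\mathcal M$ achieves this bound for every $f\in K_i$. If $K_i$ is empty, take any distribution on $\mathcal M$.

Mix these distributions with weights proportional to $2^{-i\gamma/2}$. All skill gains are nonnegative, so the mixture satisfies $\mathbb E_MG_M(f)+1/k\ge c'2^{-i(2+\gamma)}$ on every $K_i$. For $G_\mu(f)>0$, take the least $i$ with $f\in K_i$. This proves Theorem 2. ∎

## Appendix B. The Convex-Hull Sampler

### B.1 Task

Let $q\to\infty$ through the integers, and set

$$
n=2q^4,\qquad\omega=\lceil100\log q\rceil,\qquad k=qn\omega,\qquad\varepsilon=\frac nk=\frac1{q\omega}.
$$

Then $k\ge\varepsilon^{-3}$ for large $q$. Let $\pi_B$ be uniform on $[n]^q$. Let $P$ be uniform on the $qn$ verifiers $f_{r,a}(x)=\varepsilon\mathbf 1\{x_r=a\}$.

This prior is flat, so $\delta=k\,\mathbb E\,m(fg)^2$ for independent $f,g\sim P$. The value $m(fg)$ is $\varepsilon$ if $f=g$, and at most $1/k$ otherwise. Therefore

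$$
\omega\varepsilon^2\le\delta\le\omega\varepsilon^2+1/k=O(\varepsilon^2\log(1/\varepsilon)).
$$

### B.2 Upper bound for skills

For any skill model,

$$
G_M(f)\le\prod_ze^{-a_z}-\prod_z(1-a_z)\le\tfrac12\sum_za_z^2.
$$

Let $v_{z,r}$ be the law of coordinate $r$ under $\pi_z$. The coordinates are independent under $\pi_B$, so

$$
\frac1k\sum_{z,r}D_{\mathrm{KL}}(v_{z,r}\|\mathrm{Unif})\le\mathcal I(\tau;z)\le\log k.
$$

For a law $v$ on $[n]$, this divergence is the sum of the nonnegative terms $v_a\log(nv_a)-v_a+1/n$. Separating the atoms larger than $n^{-1/2}$ gives

$$
\sum_av_a^2\le n^{-1/2}+\frac{D_{\mathrm{KL}}(v\|\mathrm{Unif})}{\frac12\log n-1}.
$$

It follows that

$$
\mathrm{Skill}(P)\le\frac{\varepsilon^2k}{2qn}\left(\frac q{\sqrt n}+\frac{\log k}{\frac12\log n-1}\right)=O(\omega\varepsilon^2)=O(\delta).
$$

### B.3 Construction and safety

We use the following case of the Wagner–Welzl theorem [15]: *for $k$ independent points from one absolutely continuous distribution on $\mathbb R^{k-1}$, the convex hull contains the origin with probability at most $2^{1-k}$.*

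Identify $[n]$ with the signed coordinate vectors of $\mathbb R^{n/2}$. A trajectory becomes a vector in $\{-1,0,1\}^d$ of squared norm $q$, where $d=qn/2$. Negation preserves $\pi_B$.

Draw independent $x_1,\dots,x_k\sim\pi_B$. For $\sigma>0$, lift them to

$$
\zeta_i=(x_i+\sigma g_i,\ g_i')\in\mathbb R^d\times\mathbb R^{k-1-d},
$$

using independent standard Gaussian vectors. Almost surely there is a relation $\sum_iw_i\zeta_i=0$, unique up to scale, and all its coefficients are nonzero. Choose its overall sign at random, put $s_i=\operatorname{sign}w_i$, and output $\tau_i=s_ix_i$.

Exactly two sign vectors, $s$ and $-s$, put the origin in the convex hull of the signed $\zeta_i$. Each pair $(x_i,\zeta_i)$ has a symmetric law. Summing over all sign vectors therefore gives, for $h\ge0$,

$$
\mathbb E\prod_ih(\tau_i)=2^{k-1}\,\mathbb E\Big[\prod_ih(x_i)\,\mathbf 1\{0\in\operatorname{conv}(\zeta_1,\dots,\zeta_k)\}\Big]\le\pi_B(h)^k.
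$$

The inequality is the Wagner–Welzl theorem for the law of $\zeta$ reweighted by $h(x)$. So the sampler is safe.

Let $\sigma\to0$ along a subsequence on which the joint law of the $x_i$ and $s_i$ converges. The limiting sampler is also safe.

### B.4 Variance reduction

Let $J$ be the $d\times k$ matrix with columns $x_i$. Put $\Gamma=J^\top J$ and $D=kq/d=2/\varepsilon$. Consider the event

$$
\mathcal G=\{JJ^\top\succeq(D/2)I,\ \text{ and }|\Gamma_{il}|\le4\text{ for all }i\ne l\}.
$$

The matrix Chernoff inequality [17] states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $q$, with mean $DI$, has least eigenvalue below $D/2$ with probability at most $de^{-D/(8q)}$. Here this is at most $q^{-20}$. Two columns share five or more nonzero coordinates with probability at most $(2q/n)^5=q^{-15}$, and $k^2q^{-15}\to0$. Thus $\Pr(\mathcal G)\to1$.

On $\mathcal G$, let $\Pi=I-J^\top(JJ^\top)^{-1}J$ be the projection onto $\ker J$. Then

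$$
1-\Pi_{ii}\le2q/D=1/\omega,\qquad\sum_{i\ne l}\Pi_{il}^2\le d.
$$

The extra Gaussian rows make $w$ a uniform direction in the kernel of the perturbed $J$. As $J$ has full row rank, these kernels converge to $\ker J$. Given $J$, the limiting law of $s$ is therefore that of $\operatorname{sign}(\Pi g)$ for a standard Gaussian $g$.

Let $\Theta=\operatorname{diag}(\Pi_{ii}^{-1/2})$ and $K=\Theta\Pi\Theta$. Then $\mathbb E[s_is_l\mid J]=\frac2\pi\arcsin K_{il}$ and $\sum_{i\ne l}K_{il}^2\le4d$. Since $J\Pi=0$,

$$
\operatorname{tr}(\Gamma K)=\|J(\Theta-I)\Pi\|_F^2\le kq/\omega^2.
$$

Use $|\arcsin c-c|\le c^2$ off the diagonal, and $\operatorname{tr}\Gamma=kq=dD$. On $\mathcal G$ we obtain

$$
\mathbb E[\|Js\|^2\mid J]\le\Big(1-\frac2\pi\Big)kq+\frac{kq}{\omega^2}+16d=\Big(1-\frac2\pi+o(1)\Big)dD. \tag{15}
$$

Let $N_j^\pm$ count the outputs whose $j$th coordinate equals $\pm1$. Each such count $N$ has mean $1/\varepsilon$. Safety gives

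$$
\mathbb Ee^{t(N-1/\varepsilon)}\le\exp\big((e^t-1-t)/\varepsilon\big).
$$

Taking $t=\pm\sqrt\varepsilon$ shows that, for each fixed $r$,

$$
\mathbb E|N-1/\varepsilon|^r=O(\varepsilon^{-r/2}). \tag{16}
$$

Since $(Js)_j=N_j^+-N_j^-$, we get $\mathbb E\|Js\|^4=O(d^2D^2)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(dD)$ to $\mathbb E\|Js\|^2$. The final bound in (15) therefore holds unconditionally.

Sign changes do not affect $N_j^++N_j^-$, which is binomial with mean $D$ and variance at most $D$. Averaged over the $2d$ counts, the variance is consequently at most

$$
\frac14\Big(D+\frac{\mathbb E\|Js\|^2}d\Big)\le\frac{1-1/\pi+o(1)}\varepsilon. \tag{17}
$$

### B.5 The gain

The verifier associated with a count $N$ rejects all attempts with probability $\mathbb Ee^{-\theta N}$, where $\theta=-\log(1-\varepsilon)$. On $N\ge0$, the third derivative of $e^{-\theta N}$ is bounded by $\theta^3$. Taylor's theorem and (16) give

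$$
\mathbb Ee^{-\theta N}=e^{-\theta/\varepsilon}\Big(1+\frac{\theta^2}2\operatorname{Var}N\Big)+O(\varepsilon^{3/2}).
$$

Here $e^{-\theta/\varepsilon}=e^{-1}(1-\varepsilon/2+O(\varepsilon^2))$. By (17), the average failure probability is at most $e^{-1}(1-\varepsilon/(2\pi)+o(\varepsilon))$. Independent sampling fails with probability $(1-1/k)^k=e^{-1}-o(\varepsilon)$. Hence, for large $q$,

$$
\mathrm{Safe}(P)\ge\Big(\frac1{2\pi e}-o(1)\Big)\varepsilon\ge\frac\varepsilon{20}.
$$

This proves Theorem 3. ∎
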